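# Limits of fast active learning for trajectory laws in reinforcement learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that explores without rewards ends up with a model, and a natural test of this model is how well it predicts the trajectories of every policy. Ménard et al. (2020) explain their $1/n$ exploration bonuses by a heuristic of this kind. It suggests that $\widetilde O(HSA(S+\log(1/\delta))/\varepsilon)$ episodes bring the Kullback–Leibler divergence between the learned and true trajectory laws below $\varepsilon$. We determine how far this fast rate extends. It is attainable, and optimal, when the learned law is the first argument of the divergence. In the other direction, which is the log-loss, the minimax sample complexity is instead $\widetilde\Theta(HSA(S+H\log(1/\delta))/\varepsilon)$. The extra factor of the horizon $H$ disappears with a generative model. We also find the minimax rate for every Rényi divergence of order in $[1/2,1]$, and show that every fixed order above $1$ requires exponentially many episodes. The matching upper bounds use $1/n$ bonuses calibrated on holdout episodes.

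## 1 Introduction

In pure exploration, a reinforcement learning agent is judged only by what it knows when it stops. We consider an episodic Markov decision process (MDP) with $S$ states, $A$ actions and horizon $H$. The agent either samples episodes from a fixed initial state, or has a *generative model*, which returns a transition from any requested state, action and step. For best-policy identification, the known bounds count the same number of transitions under both kinds of access (Ménard et al., 2020, Table 1). We study the task of learning the law of the trajectory under every policy, for which the two turn out to differ.

**Reward-free exploration.** In reward-free exploration (RFE; Jin et al., 2020; Kaufmann et al., 2021), the agent must return a model from which an $\varepsilon$-optimal policy can be computed for any reward, with probability $1-\delta$. RF-Express (Ménard et al., 2020) does so in $\widetilde O(H^3SA(S+\log(1/\delta))/\varepsilon^2)$ episodes. Here $\widetilde O$ hides factors that are polylogarithmic in $H,S,A,1/\varepsilon$ and $\log(1/\delta)$. Both terms of this bound are necessary (Domingues et al., 2021; Ridel and Cohen, 2026). What remains is to ask how much the *guarantee* can be strengthened.

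**Learning trajectory laws.** Ménard et al. point to a stronger guarantee. Let $P^\pi$ and $Q^\pi$ be the laws of a trajectory of policy $\pi$ in the true and learned models. RF-Express is greedy for a function $W$ that accumulates $1/n$ bonuses and is clipped at $H$. If the clipping is ignored and every state-action pair has been visited, then $\max_\pi \mathrm{KL}(Q^\pi,P^\pi)\lesssim W/H^2$. Combined with their bound on $W$, this suggests that accuracy $\varepsilon$ in Kullback–Leibler (KL) divergence takes
$$\widetilde O\Big(\frac{HSA}{\varepsilon}\big(S+\log(1/\delta)\big)\Big)\tag{1}$$
episodes. By Pinsker's inequality, such a guarantee would imply their RFE rate. They offer the KL bound as an interpretation and do not claim it as a theorem.

We show that (1) is the minimax rate for this *reverse* divergence. However, the clipping hides a real obstruction. No algorithm achieves (1) for the *forward* divergence $\mathrm{KL}(P^\pi,Q^\pi)$, which is the excess log-loss of the model on real trajectories.

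Earlier work on active model estimation measures the $\ell_1$ error of individual transitions (Tarbouriech et al., 2020; Gu et al., 2026). The closest result on coverage is by Ridel and Cohen (2026). It uses of order $H^3S^2A/\varepsilon$ episodes to bring the expected number of poorly covered steps below $\varepsilon$. In passive learning with general model classes, the KL divergence is known to depend on the horizon where the Hellinger distance does not (Foster et al., 2024; Chen et al., 2025; Xu et al., 2026). We borrow from that literature the observation that a rare and unpredictable suffix is expensive in KL.

**Remark 1 (on optimality).** Our bounds concern non-stationary transitions. For the reverse KL and for Rényi orders in $[1/2,1]$, they match up to logarithmic factors in all parameters, under the mild conditions of Theorem 1. For orders in $(1,2]$, both bounds are exponential in $H$, but their exponents differ by a constant factor.

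**Contributions.**

- We prove that the forward KL requires $\Omega(H^2SA\log(1/\delta)/\varepsilon)$ episodes. This separates episodes from a generative model by a factor of up to $H$. The same separation holds for a risk-averse guarantee that involves only bounded rewards.
- We prove that each fixed Rényi order above $1$, and hence the $\chi^2$ divergence, requires $S^{\Omega(H)}$ episodes.
- We give an algorithm, KL-Audit, that attains the minimax rate for both directions of the KL and for all Rényi orders in $[1/2,1]$.

| Loss | Source | Upper bound | Lower bound |
|---|---|---|---|
| reverse KL | RF-Express, heuristic | $S+\log\frac1\delta$ | |
| reverse KL | this work | $S+\log\frac1\delta$ | matching |
| Rényi, $\frac12\le\alpha<1$ | this work | $S+\min(H,\frac1{1-\alpha})\log\frac1\delta$ | matching |
| forward KL | this work | $S+H\log\frac1\delta$ | matching |
| Rényi, $1<\alpha\le2$ | this work | $(2S)^{2(\alpha-1)H}(S+H\log\frac1\delta)$ | $S^{(\alpha-1)H/48}H\log\frac1\delta$ |
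| forward KL, generative model | Proposition 1 | $S+\log\frac1\delta$ | |

*Table 1. Number of episodes in units of $HSA/\varepsilon$, up to logarithmic factors. In the last row, $H$ calls count as one episode.*

## 2 Setting

The MDP has $S\ge2$ states and a fixed initial state $s_1$. A *triple* $x=(h,s,a)$ consists of a step $h\in[H]$, a state and an action. There are $N=HSA$ triples. We write $p_x=p_h(\cdot\mid s,a)$ for the unknown transition law, and $p_xf$ and $\mathrm{Var}_x(f)$ for the mean and variance of a function $f$ under $p_x$.

**Learning problem.** In each episode, the agent picks a policy and observes a trajectory $(x_1,\dots,x_H,s_{H+1})$. It stops after an almost surely finite number $\tau$ of episodes and outputs a kernel $q=(q_x)_x$. For a deterministic Markov policy $\pi$, the trajectory laws under $p$ and $q$ are $P^\pi$ and $Q^\pi$, and $\mathbb E^\pi$ is the expectation under $P^\pi$.

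**Divergences and losses.** The Rényi divergence of order $\alpha$ is
$$D_\alpha(P,Q)=\frac1{\alpha-1}\log\sum_zP(z)^\alpha Q(z)^{1-\alpha},\qquad D_1(P,Q)=\mathrm{KL}(P,Q).$$
It is nonnegative, is nondecreasing in $\alpha$, and satisfies the data-processing inequality. Moreover, $D_{1/2}$ is symmetric and dominates the squared Hellinger distance $\mathsf H^2(P,Q)=\sum_z(\sqrt{P(z)}-\sqrt{Q(z)})^2$ (van Erven and Harremoës, 2014). Our losses are
$$\mathcal L_\alpha(q)=\max_\pi D_\alpha(P^\pi,Q^\pi)\quad(\alpha\ge1/2),\qquad \mathcal L_{\rm rev}(q)=\max_\pi\mathrm{KL}(Q^\pi,P^\pi).$$
All of them dominate $\mathcal L_{1/2}$.

**Definition 1 (PAC algorithm for a loss).** An algorithm is $(\varepsilon,\delta)$-PAC for $\mathcal L$ if $\mathbb P(\mathcal L(q)\le\varepsilon)\ge1-\delta$ in every MDP.

## 3 Lower bounds

### 3.1 The cost of a hidden corridor

As a benchmark, the rate (1) holds for the forward KL when the agent has a generative model. The proof is in Appendix D.

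**Proposition 1.** *With a generative model, there is an $(\varepsilon,\delta)$-PAC algorithm for $\mathcal L_1$ whose number of calls is $H$ times (1), for all $\varepsilon\le1$.*

To state the main result, let $\lambda=1-1/\alpha$ and define
$$\kappa_\alpha=\frac{S^{\lambda H/12}-1}{\lambda}\quad(\alpha\ne1),\qquad\kappa_1=\frac{H\log S}{12}.$$

**Theorem 1.** *Let $S\ge8$, $A\ge2$, $H\ge8\log_2S$, $\varepsilon\le1/128$, $\delta\le1/8$ and $\alpha\ge1/2$. Consider any $(\varepsilon,\delta)$-PAC algorithm for $\mathcal L_\alpha$.*

*(a) There is an MDP with deterministic transitions in which*
$$\mathbb E[\tau]\ge\frac{HSA\,\kappa_\alpha}{128\,\varepsilon}\log\frac1{2\delta}.$$

*(b) There is an MDP in which $\mathbb E[\tau]\ge10^{-5}HS^2A/\varepsilon$.*

*The bounds for $\alpha=1/2$ also hold for $\mathcal L_{\rm rev}$.*

The proof is in Appendix C. It applies even if the agent outputs an arbitrary trajectory law for each policy. Part (b) is the counterpart of the RFE lower bound of Ridel and Cohen (2026), and we include a short proof for completeness. The new phenomenon is in part (a).

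For $\alpha\in[1/2,1]$, let
$$H_\alpha=\min\big(H,\,1/(1-\alpha)\big).$$
Since $1-e^{-y}\ge\min(1,y)/2$ and $|\lambda|\le2(1-\alpha)$, we have $\kappa_\alpha\ge H_\alpha/12$. For $\alpha>1$, Jensen's inequality gives $\kappa_\alpha=\int_0^{\kappa_1}e^{\lambda y}\,dy\ge\kappa_1S^{\lambda H/24}$. These two estimates yield the lower bounds in Table 1.

**Does the extra factor matter for control?** Call a model $q$ *$\varepsilon$-cautious* if, for every policy $\pi$ and every reward function $r$ with values in $[0,1]$,
$$\mathbb E^\pi\Big[\sum_hr(x_h)\Big]\ \ge\ -\log\mathbb E_{Q^\pi}\Big[e^{-\sum_hr(x_h)}\Big]-\varepsilon .$$
A risk-averse planner using such a model never overstates the value of a policy by more than $\varepsilon$. By the Donsker–Varadhan inequality, $\mathcal L_1(q)\le\varepsilon$ implies that $q$ is $\varepsilon$-cautious, so Proposition 1 covers this task. With episodes, the extra factor $H$ is again necessary.

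**Proposition 2.** *Let $S,A,H,\delta$ be as in Theorem 1 and let $\varepsilon\le H/80$. If an algorithm returns an $\varepsilon$-cautious model with probability at least $1-\delta$ in every MDP, then in some MDP*
$$\mathbb E[\tau]\ge\frac{H^2SA}{2560\,\varepsilon}\log\frac1{4\delta}.$$

### 3.2 Proof sketch

We use the waiting state and tree of Domingues et al. (2021) to create $\Omega(HSA)$ *doors*, of which each episode tries exactly one. All doors lead to a sink, except possibly one. With a small probability $u$, that door opens onto a *corridor*, where the states spell an unknown word of length about $H/2$.

An agent that has never entered the corridor cannot predict the word. Its loss is then of order $u\kappa_\alpha$: about $u$ in squared Hellinger distance, $uH\log S$ in forward KL, and exponentially more for $\alpha>1$. It must therefore try each door about $\kappa_\alpha\log(1/\delta)/\varepsilon$ times. A generative model avoids this cost, since it can read the word without finding the door.

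## 4 Matching upper bounds

### 4.1 KL-Audit

KL-Audit takes a number of rounds $T\ge2$ and an initial threshold $\beta_0$. Let $J=\lceil\log_2T\rceil$ and
$$\ell=\log\frac{16N}\delta+2(J+1)\log\big(3N(T+1)\big),\qquad b=\log\frac{4N}\delta+S\log\big(e(T+1)\big).$$
Note that $\ell$ depends only logarithmically on $S$.

**Two empirical models.** In each round, the agent plays one policy twice: once in a *training* episode and once in a *holdout* episode. Let $m_x$ be the number of training visits to $x$ before the current round. Let $n_x$ be the largest power of two in $[2\ell,m_x/8]$, or $0$ if there is none.

When $n_x>0$, let $\hat p_x$ be the empirical law of the first $n_x$ training successors of $x$. Let $\check p_x$ be that of its first $n_x$ holdout successors $Y_{x,1},\dots,Y_{x,n_x}$. If fewer holdout successors are available, the algorithm aborts with an arbitrary output. Variances are estimated by
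$$\check v_x(f)=\frac1{n_x}\sum_{i=1}^{n_x/2}\big(f(Y_{x,2i-1})-f(Y_{x,2i})\big)^2 .$$

**Audited bonuses.** Each triple has its own threshold $\beta_x$, which starts at $\beta_0$ and is carried over between rounds. In each round, set $U_{H+1}=0$ and go through $h=H,\dots,1$. For each triple $x$ at step $h$ with $n_x>0$, double $\beta_x$ as long as
$$\big|(\hat p_x-\check p_x)U_{h+1}\big|>\frac{\check v_x(U_{h+1})}8+\frac{\beta_x}{2n_x}.\tag{2}$$
Then set
$$W_x=\min\Big(1,\ \frac{2\beta_x}{n_x}+\hat p_xU_{h+1}\Big),\qquad U_h(s)=\max_aW_{(h,s,a)},$$
with $W_x=1$ if $n_x=0$. A superscript $t$ denotes the values at the end of this computation in round $t$. We use the convention $1/0=\infty$.

> **sampling rule:** $\pi^t_h(s)=\arg\max_aW^t_{(h,s,a)}$, with ties broken in a fixed order.
>
> **stopping rule:** stop after $T$ rounds, so that $\tau\le2T$.
>
> **prediction rule:** take the quantities of a round $t$ that minimizes $U_1^t(s_1)$, and output one of two kernels.
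>
> *Smoothed:* $q_x(s')=(1-w_x)\hat p_x(s')+w_x/S$, where $w_x=\min(1,b/n_x)$.
>
> *Tilted:* $q_x(s')\propto\hat p_x(s')(1-U_{h+1}(s'))$ if $W_x<1$, and $q_x$ is arbitrary otherwise.

The next lemma, proved in Appendix B, shows that $U_1^t(s_1)$ certifies the coverage of all policies and becomes small quickly.

**Lemma 1.** *Let $\beta_0\ge132\ell$. On the event $\mathcal G$ of Appendix A, which has probability at least $1-\delta$, the algorithm does not abort, and for all $t$ and $\pi$,*
$$\mathbb E^\pi\Big[\min\Big(1,\sum_{h=1}^H\frac{\beta_0}{n^t_{x_h}}\Big)\Big]\le3U_1^t(s_1).$$
*Moreover, on this event, $\min_tU_1^t(s_1)\le1728\,N\beta_0\log(T+1)/T$.*

We deduce the following bounds in Appendix D. Let $\Lambda=6(2+\log(2S))$.

**Theorem 2.** *Let $\varepsilon\in(0,1]$ and $\delta\in(0,1)$.*

*(a) For $\alpha\in[1/2,1]$, KL-Audit with $\beta_0=132\ell+b/H_\alpha$ and the smoothed kernel is $(\varepsilon,\delta)$-PAC for $\mathcal L_\alpha$ whenever*
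$$T\ge41472\,\Lambda\,\frac{HSA}{\varepsilon}\,(b+132H_\alpha\ell)\log(T+1).$$

*(b) KL-Audit with $\beta_0=132\ell+b$ and the tilted kernel is $(\varepsilon,\delta)$-PAC for $\mathcal L_{\rm rev}$ whenever*
$$T\ge6912\,\frac{HSA}{\varepsilon}\,(b+132\ell)\log(T+1).$$

*(c) For $\alpha>1$, the algorithm of part (a) for $\mathcal L_1$, run at accuracy $\varepsilon\alpha^{-1}(2S)^{-(\alpha-1)H}$, is $(\varepsilon,\delta)$-PAC for $\mathcal L_\alpha$.*

The right-hand sides are polylogarithmic in $T$. Hence, under the conditions of Theorem 1, the minimax sample complexity is (1) for $\mathcal L_{\rm rev}$. For $\mathcal L_\alpha$ with $\alpha\in[1/2,1]$, it is
$$\widetilde\Theta\Big(\frac{HSA}{\varepsilon}\Big(S+\min\Big(H,\frac1{1-\alpha}\Big)\log\frac1\delta\Big)\Big).$$
Taking $\alpha=1/2$ and accuracy $(\varepsilon/2H)^2$ bounds every total variation distance by $\varepsilon/(2H)$, which recovers the RFE rate of RF-Express.

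**What does the clipping decide?** A transition observed $n$ times contributes about $\min(1,b/n)$ to the divergence. These contributions add up along a trajectory until they saturate, at $1$ for the Hellinger distance and at $H$ for the forward KL. Once the clipping level is rescaled to $1$, the right bonus for order $\alpha$ is therefore $b/(H_\alpha n)$. On this scale, RF-Express uses a bonus of order $Hb/n$.

**Audited versus uniform thresholds.** A confidence bound that holds for all functions of the next state needs a threshold of order $S$. For the forward KL, we can only afford $S/H+\ell$. We cannot treat $U_{h+1}$ as a fixed function either, since it depends on the samples of $x$ through the counts at later steps. The audit (2) raises a threshold only where this dependence has actually caused overfitting.

### 4.2 Proof sketch

The proof of Lemma 1 combines two counting arguments. First, the holdout samples of $x$ affect the run only through the rounds at which $\beta_x$ doubles. There are at most $J$ doublings, so the holdout stays accurate at *each* triple. This is the argument behind the reusable holdout of Dwork et al. (2015). Replaying policies to obtain fresh samples is also used by Chen and Zhang (2026), for known rewards.

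Second, the entire sequence of updates to the counts and thresholds can be described with $\widetilde O(N)$ bits. The *total* overfitting of the training model is therefore $\widetilde O(N)$. This extends the profile argument of Zhang et al. (2024) to thresholds. Since each doubling is evidence of overfitting, the average threshold at most triples.

Finally, we absorb the variance terms by composing $U$ with quadratic functions. This plays the role of the law of total variance in the analysis of RF-Express.

## References

- L. Birgé and P. Massart. Minimum contrast estimators on sieves: exponential bounds and rates of convergence. *Bernoulli*, 1998.
- F. Chen, A. Huang, N. Golowich, S. Malladi, A. Block, J. Ash, A. Krishnamurthy, and D. Foster. The coverage principle: how pre-training enables post-training. arXiv:2510.15020, 2025.
- Z. Chen and Z. Zhang. Optimal multi-reward reinforcement learning. arXiv:2609.36486, 2026.
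- O. D. Domingues, P. Ménard, E. Kaufmann, and M. Valko. Episodic reinforcement learning in finite MDPs: minimax lower bounds revisited. *ALT*, 2021.
- C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Generalization in adaptive data analysis and holdout reuse. *NeurIPS*, 2015.
- T. van Erven and P. Harremoës. Rényi divergence and Kullback–Leibler divergence. *IEEE Transactions on Information Theory*, 2014.
- D. Foster, A. Block, and D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. arXiv:2407.15007, 2024.
- X. Gu, U. Mitra, and T. Javidi. $\kappa$-Explorer: minimax active model estimation in MDPs. arXiv:2602.20404, 2026.
- C. Jin, A. Krishnamurthy, M. Simchowitz, and T. Yu. Reward-free exploration for reinforcement learning. *ICML*, 2020.
- A. Jonsson, E. Kaufmann, P. Ménard, O. D. Domingues, E. Leurent, and M. Valko. Planning in Markov decision processes with gap-dependent sample complexity. *NeurIPS*, 2020.
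- E. Kaufmann, P. Ménard, O. D. Domingues, A. Jonsson, E. Leurent, and M. Valko. Adaptive reward-free exploration. *ALT*, 2021.
- P. Ménard, O. D. Domingues, A. Jonsson, E. Kaufmann, E. Leurent, and M. Valko. Fast active learning for pure exploration in reinforcement learning. arXiv:2007.13442, 2020.
- O. Ridel and A. Cohen. Improved bounds for reward-agnostic and reward-free exploration. arXiv:2602.16363, 2026.
- J. Tarbouriech, S. Shekhar, M. Pirotta, M. Ghavamzadeh, and A. Lazaric. Active model estimation in Markov decision processes. *UAI*, 2020.
- Y. Xu, Y. Yuan, and R. Zhan. Autoregressive learning in joint KL: sharp oracle bounds and lower bounds. arXiv:2605.12316, 2026.
- Z. Zhang, Y. Chen, J. D. Lee, and S. S. Du. Settling the sample complexity of online reinforcement learning. *COLT*, 2024.

# Appendix

## A Concentration events

For each triple $x$, draw in advance a *training tape* and a *holdout tape* of i.i.d. samples from $p_x$, all tapes being independent. The $i$-th training or holdout visit to $x$ reads the $i$-th entry of the corresponding tape.

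The *ideal run* is the version of KL-Audit that reads $Y_{x,1},\dots,Y_{x,n_x}$ directly from the holdout tape. It never aborts and does not use the holdout episodes. It coincides with the real run unless the latter aborts.

For a random variable $Z\in[0,1]$, we use the elementary bounds
$$\mathbb Ee^{Z}\le e^{2\mathbb EZ},\qquad\mathbb Ee^{-Z}\le e^{-\mathbb EZ/2},\qquad\mathbb Ee^{\pm(Z-\mathbb EZ)/32}\le e^{\mathrm{Var}(Z)/32^2}.\tag{3}$$
Define
$$\xi_x(\nu,n,f)=n|(\nu-p_x)f|-n\mathrm{Var}_x(f)/32.$$
If $f$ is a fixed function with values in $[0,1]$ and $\nu$ is the empirical law of $n$ i.i.d. samples from $p_x$, then (3) gives
$$\mathbb E\,e^{\xi_x(\nu,n,f)/32}\le2.\tag{4}$$

We define three events for the ideal run. Below, $h$ is the step of $x$.

- $\mathcal E$: whenever $n_x^t>0$, we have $\mathrm{KL}(\hat p^t_x,p_x)\le b/n_x^t$.
- $\mathcal E^{\rm ho}$: whenever $n=n_x^t>0$, the function $f=U^t_{h+1}$ satisfies
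$$\xi_x(\check p_x^t,n,f)\le32\ell,\qquad \tfrac12n\mathrm{Var}_x(f)-\ell\le n\check v^t_x(f)\le2n\mathrm{Var}_x(f)+\ell.$$
- $\mathcal E^{\rm tr}$: $\sum_x\xi_x^\star\le32N\ell$. Here $\xi_x^\star=\xi_x(\hat p^t_x,n^t_x,U^t_{h+1})$ for the last round $t$ in which $\beta_x$ is doubled, and $\xi^\star_x=0$ if there is no such round.

The fourth event concerns the real run. Let $d_x^t$ be the probability that $\pi^t$ visits $x$, and let $\bar m_x^t=\sum_{i<t}d_x^i$. Let $\check m_x^t$ be the number of holdout visits to $x$ before round $t$.

- $\mathcal E^{\rm cnt}$: for all $x$ and all rounds $t$ that the run reaches,
$$\min(m_x^t,\check m_x^t)\ge\bar m_x^t/2-\ell,\qquad m_x^t\le2\bar m_x^t+\ell.$$

Let $\mathcal G$ be the intersection of the four events.

**Lemma 2.** *If $\beta_0\ge1$, then $\mathbb P(\mathcal G)\ge1-\delta$. On $\mathcal G$, the real and ideal runs coincide.*

*Proof.* We show that each event fails with probability at most $\delta/4$. Note first that each $n_x$ changes at most $J$ times, always to the next admissible power of two. Also, (2) implies $\beta_x<2n_x\le T/4$, so each $\beta_x$ doubles at most $J$ times.

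**Step 1: Transitions.** Jonsson et al. (2020, Proposition 1; reproduced as Theorem 3 by Ménard et al., 2020) prove the following. With probability at least $1-\delta'$, the empirical laws $\nu_n$ of an i.i.d. sequence with law $p$ on $S$ points satisfy, for all $n\ge1$,
$$n\,\mathrm{KL}(\nu_n,p)\le\log(1/\delta')+(S-1)\log\big(e(1+n/(S-1))\big).\tag{5}$$
Applying this to each training tape with $\delta'=\delta/(4N)$ handles $\mathcal E$.

**Step 2: Counts.** By the first two bounds in (3) and Ville's inequality, $\mathcal E^{\rm cnt}$ fails with probability at most $3Ne^{-\ell}\le\delta/4$. On this event, $n_x^t>0$ implies $m_x^t\ge16\ell$, and hence
$$\check m_x^t\ge(m_x^t-\ell)/4-\ell\ge m_x^t/8\ge n_x^t.$$
So the real run does not abort.

**Step 3: Holdout.** Fix $x$, and condition on all tapes except the holdout tape of $x$. The ideal run uses that tape only to decide whether to double $\beta_x$. The pair $(n_x^t,U^t_{h+1})$ is therefore determined by $t$ and the list of rounds, with multiplicity, of the earlier doublings of $\beta_x$.

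This pair thus belongs to a family of at most $T(T+1)^J$ pairs that does not depend on the holdout tape of $x$. For a fixed pair $(n,f)$, the quantity $n\check v_x(f)$ is a sum of independent variables in $[0,1]$ and has mean $n\mathrm{Var}_x(f)$. By (3) and (4), the inequalities in $\mathcal E^{\rm ho}$ fail for this pair with probability at most $4e^{-\ell}$. A union bound gives a total of at most $4N(T+1)^{J+1}e^{-\ell}\le\delta/4$.

**Step 4: Training.** The *record* of a run is its chronological list of updates, each of the form "raise $n_x$" or "double $\beta_x$". A record has at most $2NJ$ entries from an alphabet of size $2N$, so there are at most $(3N)^{2NJ}$ possible records.

Fix a possible record $\rho$. If $\rho$ never doubles $\beta_x$, set $\xi_x(\rho)=0$. Otherwise, the part of $\rho$ preceding the last doubling of $\beta_x$ specifies values $(n_y,\beta_y)$ for all triples $y$. Compute $U_{h+1}$ from these values and the training tapes, without audits, and set $\xi_x(\rho)=\xi_x(\hat p_x,n_x,U_{h+1})$. The algorithm processes the steps backward, so $\xi_x(\rho)=\xi_x^\star$ when $\rho$ is the actual record.

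For fixed $\rho$, the number $n_x$ is deterministic, and $U_{h+1}$ depends only on the training tapes of steps after $h$. Given those tapes, the variables $\xi_x(\rho)$ at step $h$ are independent and satisfy (4). Integrating out steps $1,2,\dots,H$ in this order gives $\mathbb E\exp(\sum_x\xi_x(\rho)/32)\le2^N$. By Markov's inequality and a union bound over records, $\mathcal E^{\rm tr}$ fails with probability at most $\big(2(3N)^{2J}e^{-\ell}\big)^N\le\delta/4$. ∎

## B Confidence bounds on the coverage

*Proof of Lemma 1.* We work on $\mathcal G$, and drop the index $t$ when the round is fixed.

**Step 1: Meaning of the audit.** Let $n=n_x>0$ and $v=\mathrm{Var}_x(U_{h+1})$. When the doubling at $x$ ends, (2) is false, so $\mathcal E^{\rm ho}$ gives
$$n|(\hat p_x-p_x)U_{h+1}|\le\Big(\frac14+\frac1{32}\Big)nv+\frac{\beta_x}2+33\ell.$$
Since $\beta_x\ge132\ell$, it follows that
$$|(\hat p_x-p_x)U_{h+1}|\le\frac v3+\frac{\beta_x}{n}.\tag{6}$$
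Conversely, if (2) holds with threshold $\beta$, then $\mathcal E^{\rm ho}$ gives
$$n|(\hat p_x-p_x)U_{h+1}|>\Big(\frac1{16}-\frac1{32}\Big)nv+\frac\beta2-33\ell\ge\frac{nv}{32}+\frac\beta4 .$$
Applied to the last doubling, this shows that $\beta_x^T\le8\xi_x^\star$ whenever $\beta_x^T>\beta_0$. By $\mathcal E^{\rm tr}$,
$$\sum_x\beta_x^T\le N\beta_0+256N\ell\le3N\beta_0.\tag{7}$$

**Step 2: Optimism.** Let $\varphi(y)=3y-y^2$. Its derivative lies in $[1,3]$ on $[0,1]$, and $p_x\varphi(U_{h+1})=\varphi(p_xU_{h+1})-v$. If $W_x<1$, then (6) gives $W_x\ge p_xU_{h+1}+\beta_x/n_x-v/3$. Therefore
$$\varphi(W_x)\ge\varphi(p_xU_{h+1})+\frac{\beta_x}{n_x}-v\ge\frac{\beta_0}{n_x}+p_x\varphi(U_{h+1}).$$
If $W_x=1$, then $\varphi(W_x)=2$. In both cases, for $x=(h,s,a)$,
$$\varphi(U_h(s))\ge\min\big(1,\ \beta_0/n_x+p_x\varphi(U_{h+1})\big).$$
Let $F_h(s)$ be the expectation of $\min(1,\sum_{i\ge h}\beta_0/n_{x_i})$ when $\pi$ is run from state $s$ at step $h$. With $x=(h,s,\pi_h(s))$, it satisfies $F_h(s)\le\min(1,\beta_0/n_x+p_xF_{h+1})$. By backward induction, $F_h\le\varphi(U_h)\le3U_h$. This proves the first claim.

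**Step 3: Upper bound on $U_1^t$.** Let $g(y)=y+y^2$. Its derivative also lies in $[1,3]$ on $[0,1]$, and $p_xg(U_{h+1})=g(p_xU_{h+1})+v$. By (6), $W_x\le p_xU_{h+1}+v/3+3\beta_x/n_x$. Together with $g(W_x)\le2$, this gives
$$g(W_x)\le p_xg(U_{h+1})+9\min(1,\beta_x/n_x),$$
also when $n_x=0$. Unrolling along the greedy policy yields
$$U_1^t(s_1)\le g(U_1^t(s_1))\le9\sum_xd_x^t\min(1,\beta^t_x/n^t_x).$$

**Step 4: Summing over rounds.** By the definition of $n_x^t$, we have $m_x^t\le16n_x^t+32\ell$. On $\mathcal E^{\rm cnt}$, this implies $\bar m_x^{t+1}+1\le32n_x^t+66\ell+2\le32(n_x^t+\beta_x^t)$. Thus
$$\min\Big(1,\frac{\beta_x^t}{n_x^t}\Big)\le\frac{2\beta_x^t}{n_x^t+\beta_x^t}\le\frac{64\beta_x^T}{\bar m_x^{t+1}+1}.$$
Since $d_x^t=\bar m_x^{t+1}-\bar m_x^t$, comparison with an integral gives $\sum_{t\le T}d_x^t/(\bar m_x^{t+1}+1)\le\log(T+1)$. With (7), we obtain $\sum_tU_1^t(s_1)\le1728N\beta_0\log(T+1)$. ∎

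## C Proofs of the lower bounds

**The MDPs.** Let $K=2^d$ be the largest power of two not exceeding $S/4$, so that $K\ge2$ and $K>S/8$. Let $G=\lceil H/4\rceil$ and $L=\lfloor H/2\rfloor$. We use $3K+1\le S$ states: the initial state $s_1$, a complete binary tree with $K$ leaves, an absorbing sink, and corridor states $c_1,\dots,c_K$. Any other state is unreachable.

At $s_1$, action $1$ stays at $s_1$ if $h<G$. In all other cases, the agent moves from $s_1$ to the root. At an internal node of the tree, action $1$ moves left and the other actions move right.

A *door* is a triple $(h,s,a)$ where $s$ is a leaf and $d+2\le h\le d+G+1$. There are $GKA\ge HSA/32$ doors. Every episode uses exactly one of them, and each door $x$ is used with probability one by some policy $\pi_x$. All doors occur by step $d+G+1\le3H/8\le H-L$. Let $\tau_x$ be the number of episodes that use door $x$, so that $\tau=\sum_x\tau_x$.

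In the deterministic MDP $M_0$, all doors lead to the sink and the corridor states are absorbing. Given $u\in(0,1/2]$, a door $x$ and a word $\omega\in[K]^L$, the MDP $M_{x,\omega}$ differs from $M_0$ in two ways:

- Door $x$ leads to $c_1$ with probability $u$, and to the sink otherwise.
- At step $H-L+i$, for $i\in[L]$, all corridor states lead to $c_{\omega_i}$.

**Lemma 3.** *Consider an algorithm that fails with probability at most $\delta$ in each $M_{x,\omega}$. Suppose that, for every door $x$, every possible output is a failure in $M_{x,\omega}$ for at least a fraction $\theta$ of the words $\omega$, where $\theta\ge\delta$. Then in $M_0$,*
$$\mathbb E_0[\tau]\ge\frac{HSA}{64u}\log\frac\theta\delta.$$

*Proof.* Consider a stopped history in which all doors led to the sink. Its probability in $M_{x,\omega}$ is $(1-u)^{\tau_x}$ times its probability in $M_0$. Hence
$$\delta\ge\mathbb E_0\big[(1-u)^{\tau_x}\mathbf 1\{\text{the output fails in }M_{x,\omega}\}\big].$$
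Average over $\omega$, then use $1-u\ge e^{-2u}$ and Jensen's inequality. This gives $\delta\ge\theta e^{-2u\mathbb E_0[\tau_x]}$. Rearranging and summing over the doors proves the claim. ∎

*Proof of Theorem 1(a).*

**Step 1: Parameters.** Let $R=S^{H/12}$. We have $d\ge\max(1,\log_2S-3)\ge\frac14\log_2S$ and $L-1\ge H/3$, so $K^L/2\ge R$. Since $\lambda\in[-1,1)$, we have $\kappa_\alpha=\int_0^{\log R}e^{\lambda y}dy\ge1-1/R\ge1/2$. We may therefore take $u=2\varepsilon/\kappa_\alpha\le1/2$.

**Step 2: No output predicts most words.** Fix a door $x$ and an output $Q=Q^{\pi_x}$. In $M_{x,\omega}$, the law $P=P^{\pi_x}$ puts mass $1-u$ on a trajectory $z_0$ that ends in the sink, and mass $u$ on a trajectory $z_\omega$. The trajectories $z_\omega$ are distinct, and $z_0$ does not depend on $\omega$. With $v=1-Q(z_0)$, at least half of the words satisfy $Q(z_\omega)\le2v/K^L\le v/R$.

Take such a word. The expression defining $D_\alpha(P,Q)$ is nonincreasing in $Q(z_\omega)$. For $\alpha\neq1$, let $Z=1-u+uR^\lambda=1+2\lambda\varepsilon$. Then
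$$
\begin{aligned}
D_\alpha(P,Q)&\ge\frac1{\alpha-1}\log\Big((1-u)^\alpha(1-v)^{1-\alpha}+(uR^\lambda)^\alpha v^{1-\alpha}\Big)\\
&=\frac{\log Z}\lambda+D_\alpha\big(\mathrm{Ber}(uR^\lambda/Z),\mathrm{Ber}(v)\big)
\ \ge\ \int_0^{2\varepsilon}\frac{dy}{1+\lambda y}\ >\ \varepsilon.
\end{aligned}
$$
For $\alpha=1$, we have similarly $\mathrm{KL}(P,Q)\ge\mathrm{KL}(\mathrm{Ber}(u),\mathrm{Ber}(v))+u\log R\ge2\varepsilon$.

**Conclusion.** Apply Lemma 3 with $\theta=1/2$. ∎

*Proof of Proposition 2.* Take $u=40\varepsilon/H\le1/2$. Define a reward $r_\omega$ that vanishes except at the steps $H-L+i+1$, for $1\le i<L$. At such a step, it equals $0$ at $c_{\omega_i}$, $1$ at the other corridor states, and $1/12$ outside the corridor. Let $\bar V=(L-1)/12\ge H/36$. In $M_{x,\omega}$, the value of $\pi_x$ for this reward is $(1-u)\bar V<\bar V-\varepsilon$.

Fix an output $Q=Q^{\pi_x}$, and let $C$ be the set of trajectories that are in the corridor at one or more of these steps. Consider $\Phi_\omega=\exp(\bar V-\sum_hr_\omega(x_h))$, which equals $1$ outside $C$. For a fixed trajectory in $C$ and a uniform word $\omega$, each step spent in the corridor contributes an independent factor to $\Phi_\omega$. This factor has mean at most $e^{1/12}(1+e^{-1})/2\le3/4$.

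By Markov's inequality, at least a quarter of the words satisfy $\mathbb E_Q[\Phi_\omega\mathbf 1_C]\le Q(C)$. For these words, $-\log\mathbb E_Q\,e^{-\sum_hr_\omega(x_h)}\ge\bar V$, so the output is not $\varepsilon$-cautious in $M_{x,\omega}$. Apply Lemma 3 with $\theta=1/4$. ∎

*Proof of Theorem 1(b).* We apply Assouad's method to perturbed uniform transitions, as used by Jin et al. (2020). Let $\eta=\sqrt{32\varepsilon}\le1/2$. For signs $\sigma=(\sigma_{x,j})$ indexed by doors $x$ and $j\in[K/2]$, modify $M_0$ by setting
$$p_x(c_{2j-1})=\frac{1+\eta\sigma_{x,j}}K,\qquad p_x(c_{2j})=\frac{1-\eta\sigma_{x,j}}K .$$

**Step 1: Decoding.** For a door $x$ at step $h$, let $\nu_x$ be the law of $s_{h+1}$ under $Q^{\pi_x}$. If the algorithm succeeds, then $\mathsf H^2(p_x,\nu_x)\le\varepsilon$ by data processing. Estimate $\sigma_{x,j}$ by the sign that minimizes the contribution of $\{c_{2j-1},c_{2j}\}$ to this distance.

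The two candidates are at squared Hellinger distance $\frac2K(\sqrt{1+\eta}-\sqrt{1-\eta})^2\ge2\eta^2/K$ from each other. So each wrongly estimated sign contributes at least $\eta^2/(2K)$ to $\mathsf H^2(p_x,\nu_x)$. On success, at most $K/16$ of the $K/2$ signs at each door are wrong. The expected fraction of errors is thus at most $1/8+\delta\le1/4$.

**Step 2: Information.** Draw $\sigma$ and $(x,j)$ uniformly, and let $\sigma'$ be $\sigma$ with the sign $(x,j)$ flipped. By Step 1, the laws $\mathbb P_\sigma$ and $\mathbb P_{\sigma'}$ of the stopped run have average total variation distance at least $1/2$. By Pinsker's and Jensen's inequalities, their average KL divergence is at least $1/2$.

We may assume that $\mathbb E_\sigma[\tau]<\infty$ for all $\sigma$. The chain rule and Wald's identity give
$$\mathrm{KL}(\mathbb P_\sigma,\mathbb P_{\sigma'})=\mathbb E_\sigma[\tau_x]\,\frac{2\eta}K\log\frac{1+\eta}{1-\eta}\le\frac{5\eta^2}K\,\mathbb E_\sigma[\tau_x].$$
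Averaging yields $\max_\sigma\mathbb E_\sigma[\tau]\ge GK^2A/(320\varepsilon)\ge10^{-5}HS^2A/\varepsilon$. Finally, the claim for $\mathcal L_{\rm rev}$ follows from $\mathcal L_{\rm rev}\ge\mathcal L_{1/2}$. ∎

## D Proofs of the upper bounds

*Proof of Proposition 1.* Sample each triple $n$ times and output the smoothed kernel, with $b$ computed for $T=n$. By (5), Lemma 4 and the chain rule, $\mathcal L_1(q)\le H\Lambda b/n$ with probability at least $1-\delta$. It suffices to take $n=\widetilde O(H(S+\log(1/\delta))/\varepsilon)$, for a total of $HSAn$ calls. ∎

*Proof of Theorem 2.* We work on $\mathcal G$, in the round selected by the prediction rule. Fix $\pi$ and write $P=P^\pi$ and $Q=Q^\pi$.

**Step 1: Forward KL.** In part (a), $\mathcal E$ and Lemma 4 give $\mathrm{KL}(p_x,q_x)\le\Lambda w_x$ for all $x$. Since $b\le H_\alpha\beta_0$, Lemma 1 and the condition on $T$ give
$$\Psi:=\mathbb E^\pi\Big[\min\Big(H_\alpha,\sum_hw_{x_h}\Big)\Big]\le3H_\alpha U_1(s_1)\le\frac{\varepsilon}{8\Lambda}.$$
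If $H_\alpha=H$, the sum never exceeds $H_\alpha$. The chain rule then gives $D_\alpha(P,Q)\le\mathrm{KL}(P,Q)\le\Lambda\Psi\le\varepsilon$.

**Step 2: Smaller orders.** Otherwise, let $\gamma=1-\alpha=1/H_\alpha$. Define a hybrid trajectory law $\tilde P$ for $\pi$. At step $h$, it draws the next state from $p_{x_h}$ if $w_{x_1}+\dots+w_{x_h}\le H_\alpha$, and from $q_{x_h}$ otherwise. The chain rule gives $\mathrm{KL}(\tilde P,Q)\le\Lambda\Psi$.

Let $B=\{\sum_hw_{x_h}>H_\alpha\}$. The laws $\tilde P$ and $P$ agree outside $B$, so $\tilde P(B)=P(B)\le\gamma\Psi$. Also,
$$Q(B)\le2\tilde P(B)+2\mathsf H^2(\tilde P,Q)\le2\gamma\Psi+2\Lambda\Psi.$$
Jensen's inequality gives $\sum_z\tilde P(z)^\alpha Q(z)^\gamma\ge1-\gamma\,\mathrm{KL}(\tilde P,Q)$. We remove the terms in $B$ from this sum, using $\tilde P^\alpha Q^\gamma\le\alpha\tilde P+\gamma Q$, and obtain
$$\sum_zP(z)^\alpha Q(z)^\gamma\ge1-\gamma\Lambda\Psi-\alpha\tilde P(B)-\gamma Q(B)\ge1-4\gamma\Lambda\Psi\ge1-\frac{\gamma\varepsilon}2 .$$
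Hence $D_\alpha(P,Q)\le-\gamma^{-1}\log(1-\gamma\varepsilon/2)\le\varepsilon$. This completes part (a).

**Step 3: Reverse KL.** In part (b), Lemma 1 gives $U_1(s_1)\le\varepsilon/4$. Let $\Gamma_h=-\log(1-U_h)$. Consider $x=(h,s,a)$ with $U_h(s)<1$, and set $Z_x=1-\hat p_xU_{h+1}$ and $e_x=2\beta_x/n_x$. Then
$$Z_x-e_x=1-W_x\ge1-U_h(s)>0,\qquad q_x=\hat p_x\,e^{-\Gamma_{h+1}}/Z_x.$$
In particular, $q_x$ charges only states with $U_{h+1}<1$, so $Q$ visits only triples of this kind.

We have $\mathrm{KL}(q_x,\hat p_x)=-q_x\Gamma_{h+1}-\log Z_x$. By $\mathcal E$ and $\beta_x\ge b$, we also have $\mathrm{KL}(\hat p_x,p_x)\le e_x/2$. Lemma 5 then yields
$$\mathrm{KL}(q_x,p_x)+2q_x\Gamma_{h+1}\le-2\log Z_x+\frac{2e_x}{Z_x}\le-2\log(Z_x-e_x)\le2\Gamma_h(s).$$
Taking expectations under $Q$ and summing over $h$ gives $\mathrm{KL}(Q,P)\le2\Gamma_1(s_1)\le4U_1(s_1)\le\varepsilon$.

**Step 4: Larger orders.** For the smoothed kernel, Lemma 4 gives $P/Q\le M:=(2S)^H$. For $\alpha>1$ and $y\in[0,M]$,
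$$\frac{y^\alpha-1-\alpha(y-1)}{\alpha-1}\le\alpha M^{\alpha-1}(y\log y-y+1).$$
Indeed, both sides and their first derivatives vanish at $1$, and their second derivatives satisfy $\alpha y^{\alpha-2}\le\alpha M^{\alpha-1}/y$. Take $y=P/Q$, integrate under $Q$, and use $\log z\le z-1$. This gives $D_\alpha(P,Q)\le\alpha M^{\alpha-1}\mathrm{KL}(P,Q)$, which proves part (c). ∎

## E Technical lemmas

**Lemma 4 (smoothing).** *Let $p$ and $\hat p$ be laws on $S\ge2$ points, let $w\in(0,1]$, and let $q=(1-w)\hat p+w/S$. If $w=1$ or $\mathrm{KL}(\hat p,p)\le w$, then $p\le2Sq$ and $\mathrm{KL}(p,q)\le\Lambda w$.*

*Proof.* If $w\ge1/2$, then $2Sq\ge1\ge p$. Otherwise, $\mathsf H^2(p,\hat p)\le w$ implies $p\le2\hat p+2w\le2Sq$ pointwise.

If $w<1$, then $\mathsf H^2(p,q)\le2\mathsf H^2(p,\hat p)+2\|\hat p-q\|_1\le6w$. The same bound is trivial for $w=1$. We conclude with the classical comparison (see Birgé and Massart, 1998) stating that $p\le Mq$ implies $\mathrm{KL}(p,q)\le(2+\log M)\,\mathsf H^2(p,q)$. ∎

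**Lemma 5 (tilting).** *Let $p,\hat p,q$ be laws on a finite set with $q\le\hat p/Z$ for some $Z\in(0,1]$. Then*
$$\mathrm{KL}(q,p)\le2\,\mathrm{KL}(q,\hat p)+4\,\mathrm{KL}(\hat p,p)/Z.$$

*Proof.* Assume that $\mathrm{KL}(\hat p,p)<\infty$. On the support of $\hat p$, let $z=q/\hat p$ and $y=\log(\hat p/p)$. Then
$$\mathrm{KL}(q,p)=\mathrm{KL}(q,\hat p)+\mathrm{KL}(\hat p,p)+\mathbb E_{\hat p}[(z-1)y].$$
Let $\psi(y)=e^y-1-y$. For $y\le1$, we have $\psi(y)\le2\psi(-y)$. This is clear for $y\le0$, and on $[0,1]$ it follows from $\psi(y)\le(e-2)y^2$ and $\psi(-y)\ge y^2/e$. Young's inequality $zy\le z\log z-z+e^y$ then gives
$$(z-1)y\le(z\log z-z+1)+2\psi(-y)\qquad(y\le1).$$
For $y>1$, convexity gives $\psi(-y)\ge y/e$, so $(z-1)y\le y/Z\le e\,\psi(-y)/Z$.

In both cases, $(z-1)y\le(z\log z-z+1)+3\psi(-y)/Z$. The result follows because $\mathbb E_{\hat p}[z\log z-z+1]=\mathrm{KL}(q,\hat p)$ and $\mathbb E_{\hat p}[\psi(-y)]\le\mathrm{KL}(\hat p,p)$. ∎
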